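# A Sharp Approximability Threshold for Realized Regret in Social Advertising with Large Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that sells viral advertising regrets both falling short of an advertiser's budget and exceeding it. Earlier work charges this regret on the expected size of a cascade. We charge it on the cascade that actually occurs, and maximize total budget minus expected regret under independent cascades and attention constraints. Suppose that every budget buys a sufficiently large number $b$ of engagements, and that no single user generates more than $\sqrt{\gamma b}$ of them in expectation. We prove that approximability changes at an explicit constant $\gamma^*\approx 6.09$. For each fixed $\gamma<\gamma^*$ there is a randomized constant-factor approximation algorithm. For each $\gamma>\gamma^*$ it is NP-hard even to decide whether some allocation is better than showing no ads. For $1\le\gamma<\gamma^*$ we determine the optimal ratio, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It is given by a Brownian hitting time. For $\gamma<1$ our upper and lower bounds need not coincide, but both tend to $1-1/e$ as $\gamma\to0$.

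> *"In reality, the actual revenue depends on the number of engagements the ad actually receives."* (Aslay et al. 2015)

## 1. Introduction

In social advertising, a platform shows a sponsored post to some seed users and lets it spread. Advertiser $a_i$ pays $\alpha_i$ per engagement, up to a budget $B_i$. Too few engagements cost the platform revenue. Too many are a free service, which invites advertisers to understate their budgets.

Aslay et al. (2015) combined the two losses into the *regret* $|\alpha_i\mathbb E N_i-B_i|$, where $N_i$ is the number of engagements. They proved that the minimum regret is NP-hard to approximate. Tang and Yuan (2015) instead maximized total budget minus total regret, subject to limits on the users' attention. They gave a $1/4$-approximation when no single seed reaches a budget in expectation.

Tang and Yuan motivate the penalty by the unpredictability of cascades, yet their objective sees only the mean. A campaign that delivers twice its budget half of the time, and almost nothing otherwise, has almost no regret. We therefore ask what happens when the platform is charged the *realized regret* $\mathbb E|\alpha_iN_i-B_i|$. Does a constant-factor approximation survive, and if so, how influential may a single user be?

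The closest result we know is due to Lakhotia and Kempe (2019). They obtain a $(1-1/e)$-approximation for realized revenue, a monotone objective with no penalty for overshooting. Abebe et al. (2018) study a different penalty, for reaching unreceptive users, and prove by a reduction from Clique that deciding whether a positive payoff exists is NP-hard. We know of no earlier guarantee for realized regret.

**Our Results:** Let $b_i=B_i/\alpha_i$, and let $\chi_i$ be the largest expected reach of one user under ad $a_i$. Fix $\gamma,\varepsilon>0$. We consider independent cascade instances in which $\chi_i^2\le\gamma b_i$ and every $b_i$ exceeds a constant depending on $\gamma$ and $\varepsilon$. These instances satisfy the assumption of Tang and Yuan.

Let $T_m$ be the first time that a Brownian motion with drift $1$ and variance $\gamma$ per unit time, started at $0$, reaches $m$. Define

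$$\psi^*(\gamma)=\max_{m\ge0}\big(1-\mathbb E|T_m-1|\big).$$

Let $\rho(\gamma)$ be the same maximum restricted to those $m$ with $\mathbb E\min\{T_m,1\}\le1-1/e$. Both are positive exactly when $\gamma<\gamma^*\approx6.09$. For the objective of total budget minus realized regret, we prove the following.

1. It is NP-hard to achieve the ratio $\min\{1-1/e,\psi^*(\gamma)\}+\varepsilon$ (Theorem 1).
2. If $\gamma>\gamma^*$, it is NP-hard to decide whether the optimum is positive (Theorem 2).
3. If $\gamma<\gamma^*$, a randomized polynomial-time algorithm achieves the ratio $\rho(\gamma)-\varepsilon$ in expectation, for any number of advertisers (Theorem 3).

The threshold is thus at an individual reach of about $2.47\sqrt{b}$, far below the budget itself. For $\gamma\ge1$ we have $\rho=\psi^*$, so the bounds match. The table gives rounded values.

| $\gamma$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 | 2 | 3 | 4 | $\ge\gamma^*$ |
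|---|---|---|---|---|---|---|---|---|---|
| Algorithm | .632 | .613 | .558 | .472 | .332 | .165 | .078 | .031 | 0 |
| Hardness | .632 | .632 | .622 | .490 | .332 | .165 | .078 | .031 | 0 |

The scale $\chi^2$ is familiar from the tree-graph inequalities of Aizenman and Newman (1984). As a tool we use a convex-order form of their moment bounds, whose proof we include (Lemma 3). Sadeh et al. (2020) give a related variance bound in terms of the number of diffusion steps. Our algorithm adapts the continuous greedy method (Calinescu et al. 2011, Chekuri et al. 2010) by adding a revenue cap that rises over time. Our main reduction hides a predictable campaign inside a network whose other campaigns are as volatile as Lemma 3 allows.

## 2. Preliminaries

### 2.1 Propagation Model

There is a set $\mathcal V$ of $n$ users. In the independent cascade model (Kempe et al. 2003), each directed arc is *live* independently with a given probability. Let $N(S)$ be the number of users reachable from a seed set $S$ along live arcs, including $S$ itself, and let $\sigma(S)=\mathbb EN(S)$. The *susceptibility* of the network is $\max_v\sigma(\{v\})$.

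We use the inequality of Harris (1960): a nondecreasing function and a nonincreasing function of finitely many independent bits have nonpositive covariance.

### 2.2 Submodular Functions

A set function is submodular if its marginal gains do not increase as the set grows. For fixed live arcs, $N$ is a coverage function. Hence $\sigma$ and $\mathbb E\min\{N(\cdot),b\}$ are monotone and submodular.

The *multilinear extension* of $g$ is $G(x)=\mathbb Eg(R)$, where $R$ contains each element $v$ independently with probability $x_v$. We use two facts about monotone submodular $g$ (Calinescu et al. 2011, Chekuri et al. 2010).

- **(S1)** For every set $O$, $\nabla G(x)\cdot\mathbf 1_O\ge g(O)-G(x)$.
- **(S2)** Given $x$ in a matroid polytope, swap rounding returns in polynomial time a random independent set $S$ with $\mathbb Eg(S)\ge G(x)$. The procedure does not depend on $g$.

### 2.3 Branching Processes

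Fix $\chi\ge1$ and put $\lambda=1-1/\chi$. Let $Y$ be the total progeny of a branching process with one ancestor and Poisson$(\lambda)$ offspring. Then $\mathbb EY=\chi$ and $\mathbb EY^3=3\chi^5-2\chi^4$. The sum $Y^{(j)}$ of $j\ge1$ independent copies has the Borel–Tanner law (Tanner 1961):

$$\Pr[Y^{(j)}=k]=\frac jk\cdot\frac{e^{-\lambda k}(\lambda k)^{k-j}}{(k-j)!},\qquad k\ge j. \tag{1}$$

Let $Z_\mu$ be the sum of a Poisson$(\mu/\chi)$ number of independent copies of $Y$. Then $\mathbb EZ_\mu=\mu$, and $Y$ has the law of $1+Z_{\chi-1}$. An independent sum $Z_\mu+Z_{\mu'}$ has the law of $Z_{\mu+\mu'}$.

Call $\phi:[0,\infty)\to\mathbb R$ a *test function* if it is convex and Lipschitz. The function

$$D\phi(x)=\chi^{-1}\,\mathbb E[\phi(x+Y)-\phi(x)]$$

is then bounded and nondecreasing. The derivative of $\mathbb E\phi(x+Z_\mu)$ in $\mu$ is $\mathbb E\,D\phi(x+Z_\mu)$. Therefore

$$\mu\mapsto\mathbb E\phi(x+Z_\mu)\ \text{ is convex, and }\ \mathbb E\phi(x+Z_\mu)\ge\phi(x)+\mu D\phi(x). \tag{2}$$

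Write

$$\tau_b(x)=b-|x-b|=2\min\{x,b\}-x.$$

On $[0,\infty)$ this function is concave, subadditive and 1-Lipschitz. It satisfies $|\tau_b(x)|\le x$ and $\tau_b(x)\le2b-x$. Define

$$r_{\chi,b}(m)=\frac{\mathbb E\min\{Z_{mb},b\}}{b},\qquad r_\gamma(m)=\mathbb E\min\{T_m,1\},\qquad \psi_\gamma(m)=2r_\gamma(m)-m.$$

The function $r_{\chi,b}$ is nondecreasing and 1-Lipschitz, and it is concave by (2).

The time $T_m$ is inverse Gaussian, with mean $m$, variance $\gamma m$ and Laplace transform $\exp\{-\frac m\gamma(\sqrt{1+2\gamma\theta}-1)\}$. In particular $\psi_\gamma(m)=1-\mathbb E|T_m-1|$. Let $\Phi$ be the standard normal distribution function and put $z=\gamma^{-1/2}$. Integrating the inverse Gaussian density gives

$$r_\gamma(m)=m-(m-1)\Phi\big((m-1)z\big)-(m+1)Q,\qquad Q=e^{2mz^2}\Phi\big(-(m+1)z\big). \tag{3}$$

Differentiating gives $r_\gamma'(m)=1-J(m,z)$, where

$$J(m,z)=\Phi\big((m-1)z\big)+\big(1+2(m+1)z^2\big)Q-2z\,\Phi'\big((m-1)z\big). \tag{4}$$

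**Lemma 1.** *Suppose that $b\to\infty$ and $\chi^2/b\to\gamma>0$. Then $r_{\chi,b}\to r_\gamma$ uniformly on bounded intervals, and $\mathbb E\tau_b(Y)/\chi\to\psi_\gamma'(0)$. In particular, $r_\gamma$ and $\psi_\gamma$ are concave.*

*Proof:* Fix $\theta>0$. Put $s=\theta/b$, $G=\mathbb Ee^{-sY}$ and $w=\chi(1-G)$. Then $0\le w\le\theta\chi^2/b$, so $w$ is bounded. The branching equation $\ln G=-s-\lambda(1-G)$ gives

$$w+w^2/2=\theta\chi^2/b+O(1/\chi).$$

Hence $w\to\sqrt{1+2\gamma\theta}-1$. Since $\mathbb Ee^{-\theta Z_{mb}/b}=\exp(-mbw/\chi^2)$, the variable $Z_{mb}/b$ converges in law to $T_m$. So $r_{\chi,b}\to r_\gamma$ pointwise. The Lipschitz bound makes the convergence uniform on bounded intervals.

Define $\hat Y$ by $\Pr[\hat Y=k]=k\Pr[Y=k]/\chi$. Differentiating the branching equation in $s$ gives

$$\mathbb Ee^{-s\hat Y}=\frac{G}{w+G}\to(1+2\gamma\theta)^{-1/2}.$$

Thus $\hat Y/b$ converges in law to $\gamma\xi^2$, where $\xi$ is standard normal. Consequently

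$$\frac{\mathbb E\min\{Y,b\}}{\chi}=\mathbb E\min\{1,b/\hat Y\}\to\mathbb E\min\{1,z^2/\xi^2\}=1-2(1+z^2)\Phi(-z)+2z\Phi'(z).$$

By (4), the right side is $r_\gamma'(0)$. The second claim follows. $\square$

Let $z_*\approx0.4052$ solve $(1+z^2)\Phi(-z)-z\Phi'(z)=1/4$, and define

$$\gamma^*=z_*^{-2}\approx6.09.$$

The next proof shows that this root is unique.

**Lemma 2.** *The derivative $\psi_\gamma'(0)$ has the sign of $\gamma^*-\gamma$. The numbers $\rho(\gamma)$ and $\psi^*(\gamma)$ are positive for $\gamma<\gamma^*$ and zero otherwise. The function $\psi^*$ is continuous, $\rho(\gamma)=\psi^*(\gamma)$ for $\gamma\ge1$, and $\rho(\gamma)\to1-1/e$ as $\gamma\to0$.*

*Proof:* Let $0\le m\le1$ and put $y=(m+1)z$. From (4),

$$\partial_zJ=4zQ\big(2m+1+2m(m+1)z^2\big)-4\Phi'\big((m-1)z\big)(1+2mz^2).$$

We have $Q=\Phi'((m-1)z)\,\Phi(-y)/\Phi'(y)$. Laplace's continued fraction for the Mills ratio gives $\Phi(-y)/\Phi'(y)<(y^2+2)/(y^3+3y)$. So $\partial_zJ<0$ follows from the identity

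$$(m+1)(y^2+3)(1+2mz^2)-(y^2+2)\big(2m+1+2m(m+1)z^2\big)=(1-m)\big(1+m(m+1)z^2\big)\ge0.$$

Hence, for $m\in[0,1]$, the derivative $r_\gamma'(m)$ is strictly decreasing in $\gamma$, and $r_\gamma(m)$ is nonincreasing in $\gamma$.

The function $J(0,z)$ decreases from $1$ to $0$ and equals $1/2$ at $z_*$. This gives the sign of $\psi_\gamma'(0)=1-2J(0,z)$. The second claim follows because $\psi_\gamma$ is concave, $\psi_\gamma(0)=0$ and $r_\gamma(m)\le m$. Since $\psi_\gamma(m)\le2-m$, its maximum is attained in $[0,2]$. Thus $\psi^*$ is continuous by (3).

Formulas (3) and (4) give $\psi_1'(0.92)\approx-0.017<0$ and $r_1(0.92)\approx0.626<1-1/e$. By monotonicity, both inequalities persist for all $\gamma\ge1$. For such $\gamma$, every maximizer of $\psi_\gamma$ lies in $[0,0.92]$ and satisfies the restriction defining $\rho$.

Finally, $\rho\le1-1/e$ because $\psi_\gamma\le r_\gamma$. The choice $m=1-1/e$ gives $\rho(\gamma)\ge m-\sqrt{\gamma m}$. $\square$

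### 2.4 Comparing Cascades with Branching Processes

The next lemma says that a cascade is never more variable than the branching process with the same mean and susceptibility.

**Lemma 3.** *Consider an independent cascade network with susceptibility at most $\chi$. Let $R$ contain each user independently, with arbitrary probabilities, and put $\mu=\mathbb EN(R)$. Then $\mathbb E\phi(N(R))\le\mathbb E\phi(Z_\mu)$ for every test function $\phi$.*

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Along with the lemma we prove that every user $v$ satisfies

$$\mathbb E\phi(N(\{v\}))\le\phi(0)+\sigma(\{v\})\,D\phi(0). \tag{5}$$

Deleting users cannot increase the susceptibility, so the induction hypothesis applies to subnetworks.

*Proof of (5).* Put $s=\sigma(\{v\})\in[1,\chi]$. The live arcs leaving $v$ select an independent random seed set in the network without $v$. Its expected reach there is $s-1$. By induction,

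$$\mathbb E\phi(N(\{v\}))\le\mathbb E\phi(1+Z_{s-1}).$$

By (2), the right side is convex in $s$. It therefore suffices to compare it with $\phi(0)+sD\phi(0)$ at the two endpoints. At $s=\chi$, both equal $\mathbb E\phi(Y)$. At $s=1$, the required inequality is

$$\phi(1)\le(1-1/\chi)\phi(0)+\chi^{-1}\mathbb E\phi(Y),$$

which is Jensen's inequality.

*Proof of the lemma.* List the users as $v_1,\dots,v_n$ and put $x_j=\Pr[v_j\in R]$. Let $C_j$ be the set reached from $R\cap\{v_1,\dots,v_j\}$. Let $s_j(C)$ be the expected reach of $v_j$ after the users in $C$ are deleted, with $s_j(C)=0$ if $v_j\in C$.

The event $C_{j-1}=C$ depends only on the first $j-1$ seeding decisions and on arcs with tails in $C$. On this event, no live arc leaves $C$. So if $v_j\in R\setminus C$, the set $C_j\setminus C$ is a fresh cascade from $v_j$ in the network without $C$. Otherwise it is empty. Applying (5) to $\phi(|C|+\cdot)$ gives

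$$\mathbb E\big[\phi(|C_j|)\mid C_{j-1}=C\big]\le\phi(|C|)+x_js_j(C)\,D\phi(|C|).$$

As functions of the arc and seed indicators, $s_j(C_{j-1})$ is nonincreasing and $D\phi(|C_{j-1}|)$ is nondecreasing. Put

$$\mu_j=x_j\mathbb Es_j(C_{j-1})=\mathbb E|C_j|-\mathbb E|C_{j-1}|.$$

Harris's inequality and (2) now give

$$\mathbb E\phi(|C_j|)\le\mathbb E\big[\phi(|C_{j-1}|)+\mu_jD\phi(|C_{j-1}|)\big]\le\mathbb E\phi(|C_{j-1}|+Z_{\mu_j}),$$

where $Z_{\mu_j}$ is independent of $C_{j-1}$. Apply this for $j=n,\dots,1$ to the test functions $x\mapsto\mathbb E\phi(x+Z_{\mu_{j+1}+\dots+\mu_n})$. Since $\sum_j\mu_j=\mu$, the lemma follows. $\square$

Our reductions need a small network that behaves like the branching process. For an integer $\chi\ge2$, a *crowd* consists of $q=\chi^9$ users, with every arc between them live with probability $p=\lambda/q$. Let $M_j$ be the number of users reached from $j$ of its members. By symmetry and submodularity, $\mathbb EM_j$ is nondecreasing and concave in $j$.

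**Lemma 4.** *A crowd has susceptibility at most $\chi$. For $1\le j\le q$ there is a coupling with $\mathbb E|M_j-Y^{(j)}|\le6j^3/\chi^4$.*

*Proof:* The expected number of live paths of length $k$ from a given user is at most $\lambda^k$. Summing over $k$ proves the first claim. It also shows that $\mathbb EM_j\le j\chi=\mathbb EY^{(j)}$.

Let $j\le k\le q$. Choose a set of $k$ users containing the $j$ seeds, and a spanning forest of this set rooted at the seeds and directed away from them. By Cayley's formula there are $\binom{q-j}{k-j}jk^{k-j-1}$ choices. For each choice, consider the event that the live arcs with tails in the set are exactly the arcs of the forest. These events are disjoint and imply $M_j=k$. Each has probability at least $p^{k-j}(1-p)^{k(q-1)}\ge p^{k-j}e^{-\lambda k}$. Comparing with (1), we obtain

$$\Pr[M_j=k]\ge(1-k^2/q)\Pr[Y^{(j)}=k].$$

This holds trivially for $k>q$. Under a maximal coupling,

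$$\mathbb E(Y^{(j)}-M_j)_+\le\mathbb E\big[(Y^{(j)})^3\big]/q\le3j^3\chi^5/q.$$

Since $\mathbb EM_j\le\mathbb EY^{(j)}$, the expected absolute difference is at most twice this quantity. $\square$

## 3. Problem Statement

There are $h$ advertisers. Each has its own cascade network on $\mathcal V$, with reach $N_i$, expected reach $\sigma_i$ and susceptibility $\chi_i$. An allocation $\mathcal S=(S_1,\dots,S_h)$ gives each advertiser a seed set. Its *realized utility* is $W(\mathcal S)=\sum_iW_i(S_i)$, where

$$W_i(S)=B_i-\mathbb E|\alpha_iN_i(S)-B_i|=\alpha_i\,\mathbb E\tau_{b_i}(N_i(S)).$$

We keep the attention constraints of Tang and Yuan (2015), with nonnegative integer limits $\kappa_v$ and $K$. The *realized social advertising problem* is the following.

> **RSA:** *Maximize $W(\mathcal S)$*
>
> **subject to:**
>
> **C1:** each user $v$ belongs to at most $\kappa_v$ seed sets;
>
> **C2:** $\sum_i|S_i|\le K$.

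Tang and Yuan show that C1 and C2 define a matroid on user–ad pairs. Let $\mathrm{OPT}$ be the optimum of RSA. The empty allocation shows that $\mathrm{OPT}\ge0$. We call an instance a *$(\gamma,b_0)$-instance* if $b_i\ge b_0$ and $\chi_i^2\le\gamma b_i$ for every $i$.

Both hardness results hold for one advertiser with $\alpha=1$, budget $b$, and $\kappa_v=1$ for every user. They share the following construction.

The network contains a crowd, which no arc leaves. Some of the other users are *relays*. Each relay has a single outgoing arc, of probability $p_0$, to its own crowd member. No other arc enters the crowd, and all remaining arcs have probability $1$.

For a seed set $S$, let $u$ be the number of users reached outside the crowd, and let $t$ be the number of relays among them. Both numbers are deterministic. Let $A$ count the crowd members that are seeded or activated directly by a relay. Then $A$ is at least the number of live arcs leaving the reached relays, which is Binomial$(t,p_0)$. Equality holds if no crowd member is seeded. Given $A=j$, the reach $N(S)$ has the law of $u+M_j$. Writing $H(j)=\mathbb E\tau_b(M_j)$, we have

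$$W(S)\le u+\mathbb EH(A). \tag{6}$$

### 3.1 Hardness of Approximation

**Theorem 1.** *For all fixed $\gamma,\varepsilon,b_0>0$, it is NP-hard to approximate the optimum of RSA on $(\gamma,b_0)$-instances within a factor $\min\{1-1/e,\psi^*(\gamma)\}+\varepsilon$.*

*Proof:* By the continuity of $\psi^*$, we may decrease $\gamma$ slightly and assume that it is rational. Fix a small rational $\eta>0$.

*The bound $\psi^*(\gamma)$.* We reduce from Label Cover. An instance is a $\Delta$-regular bipartite multigraph with $\nu$ vertices, together with a set of allowed label pairs for each edge. For every $\delta>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\delta$ fraction. The degree and the number of labels may be taken to be constants (Raz 1998; Williamson and Shmoys 2011, Section 16.4).

Take $\ell=16/\eta^2$ and $\delta=\eta/\ell^2$. By repeating edges and taking disjoint copies, assume that $\Delta\ge10/\eta$ and that $\nu$ is large. Set

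$$K=\Delta\nu/2,\qquad\chi=\lceil\gamma\nu/\eta\rceil,\qquad b=\lceil\chi^2/\gamma\rceil,\qquad g=\lfloor b/K\rfloor,\qquad p_0=1/3.$$

Thus $K$ is the number of edges and $b=\Theta(\nu^2)$. Also $\nu/\eta\le b/\chi=(1+o(1))\nu/\eta$ and $g\le\chi/4$.

Create a relay for each vertex–label pair, and $g$ *followers* for each edge. For each edge and each of its allowed label pairs, create a *selector*. It has arcs to the followers of that edge and to the two corresponding relays. A selector has expected reach at most $3+g+2\chi/3\le\chi$, and every other user also has expected reach at most $\chi$. So this is a $(\gamma,b_0)$-instance of polynomial size.

Suppose that a labeling satisfies every edge, and seed the $K$ corresponding selectors. Then $u=K+Kg+\nu=b+O(\nu)$ and $\mathbb EM_A\le\nu\chi/3\le\eta b$. Hence

$$\mathrm{OPT}\ge(1-\eta-o(1))\,b.$$

Now suppose that every labeling satisfies at most $\delta K$ edges. Put $t_0=\lceil7b/\chi\rceil\le8\nu/\eta$. Lemma 4 gives $\mathbb EM_{t_0}\ge6b$. Consider any feasible $S$.

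- **Case 1: $t\ge t_0$.** By concavity, $\mathbb EM_j\ge(j/t)\mathbb EM_t$ for $j\le t$. Therefore $\mathbb EM_A\ge\mathbb EM_t/3\ge2b$, and $W(S)\le0$.

- **Case 2: $t<t_0$.** Give each vertex the list of labels whose relays are reached. At most $t/\ell\le\eta\nu/2$ vertices have more than $\ell$ labels, and they meet at most $\eta K$ edges. Choose a uniformly random label from each nonempty list. Every other edge with a seeded selector is then satisfied with probability at least $\ell^{-2}$. So at most $\eta K+\delta\ell^2K=2\eta K$ edges have a seeded selector. It follows that
$$u\le K+t+2\eta Kg\le(2\eta+o(1))\,b.$$

It remains to bound $H$. For $j\ge t_0$ we have $H(j)\le2b-\mathbb EM_j\le0$. For $j<t_0$, a Poisson$(j)$ variable differs from $j$ by at most $\sqrt j$ in expectation. Hence $Y^{(j)}$ and $Z_{j\chi}$ can be coupled with expected distance at most $\chi\sqrt j=o(b)$. Since $j\chi\le7b$, Lemmas 4 and 1 give, uniformly in $j$,

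$$H(j)\le\mathbb E\tau_b(Z_{j\chi})+o(b)\le(\psi^*(\gamma)+o(1))\,b.$$

By (6), $\mathrm{OPT}\le(\psi^*(\gamma)+2\eta+o(1))\,b$. Taking $\eta$ small proves the first bound.

*The bound $1-1/e$.* It is NP-hard to distinguish set systems in which $K$ sets cover the universe from those in which any $K$ sets cover at most a $1-1/e+\eta$ fraction (Feige 1998, Section 5). For fixed $\eta$, the sets in Feige's construction have bounded size. We may assume that $K$ is at most the size of the universe.

Create $\lceil1/\eta\rceil$ followers for each element. For each set, create a user with arcs of probability $1$ to the followers of its elements. Let $b$ be the number of followers, so that $K\le\eta b$. The susceptibility is bounded, so all large instances are $(\gamma,b_0)$-instances. In the first case $\mathrm{OPT}\ge(1-\eta)b$. In the second, $\mathrm{OPT}\le(1-1/e+2\eta)b$. $\square$

In these reductions $W\le b$, and $W$ can be estimated by sampling. So Theorem 1 also rules out randomized algorithms with a better expected ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $\gamma\ge\gamma^*$ it excludes every constant ratio.

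### 3.2 Hardness above the Threshold

When $\gamma>\gamma^*$, reaching a relay can be made costly in expectation, and several seeds can share that cost. This permits a reduction from Clique, as in Abebe et al. (2018).

**Theorem 2.** *For all fixed $\gamma>\gamma^*$ and $b_0>0$, it is NP-hard to decide whether a $(\gamma,b_0)$-instance of RSA has $\mathrm{OPT}>0$.*

*Proof:* We may assume that $\gamma$ is rational. Take a graph with $\nu$ vertices, where $\nu$ is large, and a clique size $4\le k\le\nu$. Set

$$K=\binom k2,\qquad\beta=\frac{K-1/2}{k},\qquad\chi=\nu^5,\qquad b=\lceil\chi^2/\gamma\rceil.$$

Using (1), compute in polynomial time a rational $\Lambda$ within $1$ of $-\mathbb E\tau_b(Y)=\chi-2\mathbb E\min\{Y,b\}$. Lemmas 1 and 2 show that $\Lambda$ is positive and $\Theta(\chi)$. Put $p_0=(1+\beta)/\Lambda=O(\nu/\chi)$.

Create a relay for each vertex. For each edge, create a selector with arcs to the relays of its endpoints. A selector has expected reach at most $3+2p_0\chi=O(\nu)$. So the susceptibility is at most $\chi$.

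Every feasible seed set has $A\le3K$. Lemma 4 and the subadditivity of $\tau_b$ give

$$H(j)\le-j(\Lambda-2)\quad\text{for }0\le j\le3K,\qquad H(1)\ge-(\Lambda+2). \tag{7}$$

Suppose that the graph has no $k$-clique. Let a feasible set $S$ contain $s$ selectors and reach $t$ relays. We claim that $s\le t(K-1)/k$.

- If $t<k$, then $s\le t(k-2)/2\le t(K-1)/k$.
- If $t=k$, then $s\le K-1$ because there is no $k$-clique.
- If $t>k$, then $s\le K\le(k+1)(K-1)/k$ because $K\ge k+1$.

Since $u=s+t$ and $\mathbb EA\ge tp_0$, inequalities (6) and (7) give

$$W(S)\le s+t-tp_0(\Lambda-2)=s-\beta t+2tp_0\le t\Big(2p_0-\frac1{2k}\Big)\le0.$$

Suppose instead that there is a $k$-clique, and seed its selectors. Then $u=K+k\le b$ and $A$ is Binomial$(k,p_0)$. The utility is $u$ when $A=0$, and at least $\tau_b(M_A)-u$ otherwise. We also have $H(j)\ge-j\chi$ and $\mathbb E[A\,\mathbf 1_{A\ge2}]\le k^2p_0^2$. Together with (7), this gives

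$$W(S)\ge u-2ukp_0-kp_0(\Lambda+2)-\chi k^2p_0^2=\tfrac12-O(\nu^4/\chi)>0.\qquad\square$$

## 4. Realized Social Advertising below the Threshold

As in Tang and Yuan (2015), we first solve a revenue problem and then remove seeds. We use the realized revenue studied by Lakhotia and Kempe (2019),

$$f_i(S)=\mathbb E\min\{\alpha_iN_i(S),B_i\}.$$

> **Realized RMP:** *Maximize $\sum_if_i(S_i)$*
>
> **subject to:** C1 and C2.

Let $\mathrm{REV}$ be its optimum. Since $W_i=2f_i-\alpha_i\sigma_i\le f_i$, we have $\mathrm{REV}\ge\mathrm{OPT}$. The next lemma shows that a cap on revenue also limits the overshoot.

**Lemma 5.** *Let $\chi\ge\chi_i$, $m>0$ and $0<c<r_{\chi,b_i}(m)$. If $f_i(S)\le cB_i$, then $W_i(S)\ge(2-m/c)f_i(S)$.*

*Proof:* Put $y=\sigma_i(S)/b_i$. Lemma 3, applied to $\phi(x)=-\min\{x,b_i\}$, gives $f_i(S)\ge B_ir_{\chi,b_i}(y)$. Hence $y<m$. By concavity,

$$f_i(S)\ge B_i\frac ym\,r_{\chi,b_i}(m)\ge\frac cm\,\alpha_i\sigma_i(S).$$

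Substitute this into $W_i=2f_i-\alpha_i\sigma_i$. $\square$

We therefore want to collect a $c$ fraction of $\mathrm{REV}$ while using at most a $c$ fraction of each budget. Applying a $(1-1/e)$-approximation directly to the capped revenue guarantees only the fraction $c(1-1/e)$. Algorithm 1 avoids this loss by raising the cap gradually.

Users with $\kappa_v=0$ are excluded as seeds, and we assume $K\ge1$. Let $\mathcal P$ be the matroid polytope of C1 and C2.

> **Algorithm 1: Rising-Cap (subroutine)**
>
> **Input:** Set functions $g_i$ with multilinear extensions $G_i$, budgets $B_i$, attention limits, constants $c$ and $\eta$.
>
> **Output:** Allocation $\mathcal S$.
>
> 1. Set $x=0$, $L=\lceil5hn^2/\eta\rceil$ and $\omega=\max_{i,v}g_i(\{v\})$. Write $c_t=1-(1-1/L)^t$.
> 2. For $t=1,\dots,L$:
>    - Estimate every $G_i(x)$ and its partial derivatives to within $\omega/L^2$.
>    - Using these estimates, find by linear programming a point $y\in\mathcal P$ that maximizes $\sum_i\min\{G_i(x)+\nabla G_i(x)\cdot y/L,\ c_tB_i\}$.
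>    - Replace $x$ by $x+y/L$.
> 3. Round $x$ to an allocation $\mathcal S$ by (S2).
> 4. For each $i$, delete seeds from $S_i$ one at a time while $g_i(S_i)>cB_i$. Return $\mathcal S$.

**Lemma 6.** *Fix $0<c\le1-1/e$ and $0<\eta<c/4$. Let each $g_i$ be monotone, submodular and computable in polynomial time, with $g_i(\emptyset)=0$, $g_i\le B_i$ and $g_i(\{v\})\le\eta^2cB_i$ for all $v$. Let $\Gamma$ be the maximum of $\sum_ig_i(S_i)$ subject to C1 and C2. Then Algorithm 1 runs in polynomial time and returns a feasible allocation with $g_i(S_i)\le cB_i$ for all $i$ and*

$$\mathbb E\sum_ig_i(S_i)\ge(c-4\eta)\,\Gamma.$$

*Proof:* The final $x$ is an average of points of $\mathcal P$, so the output is always feasible. Step 4 enforces the caps. Every single seed is feasible, so $\omega\le\Gamma$.

The estimated quantities are means of random variables in $[0,n\omega]$. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $1-\eta$. Assume that they are.

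*Step 2.* Let $\Pi_t=\sum_i\min\{G_i(x),c_tB_i\}$ after iteration $t$, and let $(O_1,\dots,O_h)$ attain $\Gamma$. Consider the exact objective of iteration $t$ at the indicator vector of this allocation. By (S1), its $i$th term is at least

$$\min\Big\{\big(1-\tfrac1L\big)G_i(x)+\tfrac1Lg_i(O_i),\ \big(1-\tfrac1L\big)c_{t-1}B_i+\tfrac1LB_i\Big\}.$$

Since $g_i(O_i)\le B_i$, the sum of these terms is at least $(1-1/L)\Pi_{t-1}+\Gamma/L$.

Estimation changes each term by at most $2\omega/L^2$, so the chosen $y$ is within $4h\omega/L^2$ of optimal. The second derivatives of $G_i$ are at most $\omega$ in absolute value, so linearization costs at most $n^2\omega/L^2$ per advertiser. Therefore

$$\Pi_t\ge(1-1/L)\Pi_{t-1}+\Gamma/L-5hn^2\omega/L^2.$$

This gives $\Pi_L\ge(c_L-\eta)\Gamma$. As $c\le1-1/e\le c_L$, we obtain

$$\sum_i\min\{G_i(x),cB_i\}\ge\frac c{c_L}\Pi_L\ge(c-\eta)\Gamma. \tag{8}$$

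*Step 3.* Fix $i$ and sample a seed set $R$ independently according to the coordinates of $x$ for ad $a_i$. Put $\xi=g_i(R)$, $F=\mathbb E\xi=G_i(x)$ and $a=cB_i$. By submodularity, the differences $g_i(R)-g_i(R\setminus\{v\})$ lie in $[0,\eta^2a]$ and sum to at most $\xi$. The Efron–Stein inequality bounds the variance by the expected sum of their squares, so $\operatorname{Var}\xi\le\eta^2aF$. Thus

$$\mathbb E|\xi-a|\le\sqrt{(F-a)^2+\eta^2aF}\le|F-a|+\eta\min\{F,a\}.$$

Since $2\min\{\xi,a\}=\xi+a-|\xi-a|$, it follows that $\mathbb E\min\{\xi,a\}\ge(1-\eta)\min\{F,a\}$.

The function $\sum_i\min\{g_i(S_i),cB_i\}$ is monotone and submodular. By (S2) and (8), its expectation after Step 3 is at least $(1-\eta)(c-\eta)\Gamma$.

*Step 4.* One deletion lowers $g_i$ by at most $\eta^2cB_i$. So this step retains at least a $1-\eta$ fraction of $\min\{g_i(S_i),cB_i\}$.

Allowing for inaccurate estimates, the expected value is at least $(1-\eta)^3(c-\eta)\Gamma\ge(c-4\eta)\Gamma$. $\square$

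Now fix $\gamma<\gamma^*$. Let $m>0$ attain the maximum defining $\rho(\gamma)$, and put $r=r_\gamma(m)$. Then $r\le1-1/e$ and $2r-m=\rho(\gamma)>0$.

> **Algorithm 2: Allocate-RSA**
>
> **Input:** An instance of RSA and a small constant $\eta>0$.
>
> **Output:** Allocation $\mathcal S$.
>
> 1. For each advertiser, sample $O\big(n^2\eta^{-2}(n+\log(h/\eta))\big)$ independent sets of live arcs.
> 2. Let $g_i(S)$ be the average of $\min\{\alpha_iN_i(S),B_i\}$ over these samples.
> 3. Return the output of Algorithm 1 with $c=(1-\eta)^2r$.

**Theorem 3.** *For every $0<\gamma<\gamma^*$ and $0<\varepsilon<\rho(\gamma)$ there are constants $\eta$ and $b_0$ with the following property. On every $(\gamma,b_0)$-instance, Algorithm 2 runs in polynomial time and returns a feasible allocation with*

$$\mathbb EW(\mathcal S)\ge(\rho(\gamma)-\varepsilon)\,\mathrm{REV}\ge(\rho(\gamma)-\varepsilon)\,\mathrm{OPT}.$$

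*For $1\le\gamma<\gamma^*$, no randomized polynomial-time algorithm achieves a constant ratio larger than $\rho(\gamma)$ on $(\gamma,b_0)$-instances, for any fixed $b_0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof:* Take $\eta$ small enough that $4\eta<c$ and $m<2(1-\eta)r$. By Lemma 1, we can choose $b_0\ge1$ such that

$$2\sqrt{\gamma/b_0}\le\eta^2c\qquad\text{and}\qquad r_{\sqrt{\gamma b},\,b}(m)>(1-\eta)r\quad\text{for all }b\ge b_0.$$

For nonempty $S$, every sampled value lies in $[\alpha_i,n\alpha_i]$. By Hoeffding's inequality and a union bound over all $h2^n$ pairs $(i,S)$, the event

$$\mathcal E=\big\{\,|g_i(S)-f_i(S)|\le\eta f_i(S)\text{ for all }i\text{ and }S\,\big\}$$

has probability at least $1-\eta/n$.

On $\mathcal E$ we have $g_i(\{v\})\le2\alpha_i\chi_i\le\eta^2cB_i$ and $\Gamma\ge(1-\eta)\mathrm{REV}$. So Lemma 6 applies. Its output satisfies

$$f_i(S_i)\le\frac{cB_i}{1-\eta}=(1-\eta)rB_i.$$

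Apply Lemma 5 with $\chi=\sqrt{\gamma b_i}$ and the cap $(1-\eta)r$. We obtain

$$\mathbb E[W(\mathcal S)\mid\mathcal E]\ge\Big(2-\frac m{(1-\eta)r}\Big)\frac{1-\eta}{1+\eta}\,(c-4\eta)\,\mathrm{REV}.$$

As $\eta\to0$, the coefficient tends to $2r-m=\rho(\gamma)$.

Outside $\mathcal E$ the output is still feasible. Since $W_i\ge-\alpha_i\sigma_i\ge-nf_i$, its utility is at least $-n\,\mathrm{REV}$. This case contributes at least $-\eta\,\mathrm{REV}$ to the expectation. A sufficiently small $\eta$ therefore gives the stated guarantee.

The last statement follows from Theorem 1, because $\rho(\gamma)=\psi^*(\gamma)$ for $\gamma\ge1$ by Lemma 2. $\square$

## 5. Conclusion

We studied social advertising when regret is charged on the realized cascade. For independent cascades and large budgets, a constant-factor approximation exists exactly when the bound $\gamma$ on $\chi_i^2/b_i$ is below $\gamma^*\approx6.09$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under the same assumption, the optimal ratio for $1\le\gamma<\gamma^*$ is $\psi^*(\gamma)$. For $\gamma<1$ we have shown only that it lies between $\rho(\gamma)$ and $\min\{1-1/e,\psi^*(\gamma)\}$, and closing this gap remains open.
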